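# Why Square the Ranges? Uniqueness and Exact Likelihood of the Squared-Range Criterion

Claude

*Autonomous unpublished manuscript*

***Abstract*—Squared-range least squares (SR-LS) is nonconvex, yet it can be minimized globally. We ask which other localization criteria behave as well, among sums of continuous nonnegative losses of the ranges, each vanishing at a single positive range. In every dimension $n\ge2$, weighted SR-LS is the only one whose sublevel sets never have more than two components. Any other loss that is locally Lipschitz and obeys a power-type lower bound gives an NP-hard problem when $n$ is part of the input. Under two monotonicity assumptions on the weights, we determine exactly when weighted SR-LS is the negative log-likelihood of a noise model with positive measurements. The customary inverse-square weights qualify, and constant weights do not. For losses of range differences, under similar assumptions, there is no exceptional case.**

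***Index Terms*—Generalized trust region subproblem (GTRS), local minima, maximum likelihood, NP-hardness, range-difference measurements, source localization, squared ranges.**

## I. Introduction

A source is usually located from range measurements by minimizing a sum of losses, one per sensor. Beck, Stoica, and Li [1] compared two such criteria. Least squares on the ranges (R-LS) is maximum likelihood (ML) for Gaussian noise, but they had no efficient global method for it. Least squares on the squared ranges (SR-LS), weighted or not, reduces to a GTRS [2] and can be solved exactly. Later work treats SR-LS as a convenient approximation of ML. Weights proportional to $r_i^{-2}$ [3] make it efficient for small Gaussian noise [4], and [5] obtains weights for other noise laws by linearization, such as $r_i^{-4}$ for log-normal noise.

This paper asks two converse questions. Is squaring one of many ways to obtain a well-behaved criterion, or the only one? And is there a noise law for which it involves no approximation?

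The closest results we know concern particular criteria. A trust region subproblem has at most one local nonglobal minimizer [6]. The number of critical points of R-LS is bounded in [7], and [5, Fig. 3] shows a square array for which R-LS has four global minimizers. We know of no classification over all losses.

Section II treats ranges. We show that the number of basins stays bounded over all arrays only for polynomials in the squared range, and that the bound is two only for weighted SR-LS. The same dividing line governs complexity in variable dimension, for losses satisfying a mild regularity condition. We then decide, within a monotone class of weights, which weighted SR-LS criteria are exact negative log-likelihoods. Section III gives the negative results for range differences.

Notation: Boldface letters denote vectors and matrices, and $\mathbf e_j$ is a coordinate vector. The circle of radius $R$ about the origin in the $(x_1,x_2)$-plane of $\mathbb R^n$ is $\Gamma_R$. We write $\Delta_\delta\psi(s)=\psi(s+\delta)-\psi(s)$. Throughout, $n\ge2$.

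## II. Criteria for Range Measurements

A *range loss* is a continuous function $\ell:(0,\infty)\to[0,\infty)$ that vanishes at exactly one point $\rho$, the range indicated by the measurement. We define $\ell(0)$ as the lower limit at $0$, and put $\psi(s)=\ell(\sqrt s)$. A nonempty family $\mathcal L$ of range losses generates the *criteria*

$$F(\mathbf x)=\sum_{i=1}^m\ell_i(\|\mathbf x-\mathbf a_i\|),\qquad \ell_i\in\mathcal L,\quad \mathbf a_i\in\mathbb R^n. \tag{1}$$

Sensors may coincide. R-LS uses $\ell(d)=(d-\rho)^2$, and weighted SR-LS uses

$$\ell(d)=w\,(d^2-\rho^2)^2,\qquad w>0. \tag{2}$$

We say that $F$ *has $k$ basins* if some sublevel set $\{F\le t\}$ has at least $k$ connected components. Let $B_n(\mathcal L)$ be the supremum of such $k$ over all criteria (1), with $m$ arbitrary.

### A. The Number of Basins

Call $\Gamma_R$ a *valley* if it is exactly the set of minimizers of a continuous function $G$ on a compact neighborhood $V$ of $\Gamma_R$, where $G$ is a uniform limit on $V$ of positive multiples of criteria. The first lemma is worded so that it also applies in Section III.

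*Lemma 2.1:* Consider sums of nonnegative sensor terms, each continuous away from its sensor. Suppose that $\Gamma_R$ is a valley, and that on $\Gamma_R$ a sensor at $\mathbf a$ contributes $\psi(\|\mathbf x-\mathbf a\|^2)$, with $\psi$ continuous on $(0,\infty)$. If no criterion has $K+1$ basins, then $\psi$ is a polynomial of degree at most $K$.

*Proof:* Fix $k>K$ and $b>0$ with $b\ne R$. Let $f$ be the criterion of $k$ sensors on $\Gamma_b$ at the angles $2\pi j/k$. At the point of $\Gamma_R$ with angle $\theta$,

$$f=\sum_{j=1}^k g(\theta-2\pi j/k),\qquad g(\theta)=\psi(R^2+b^2-2Rb\cos\theta). \tag{3}$$

Suppose (3) is not constant, and choose $t$ strictly between its minimum and maximum. The maximum is attained at $k$ equally spaced angles. Take a closed tube around $\Gamma_R$, contained in $V$ and disjoint from $\Gamma_b$, so thin that $f>t$ on its cross sections at these angles. The cross sections cut the tube into $k$ pieces.

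On the surface of the tube, $G-\min G$ is bounded away from zero. Hence, for large $M$, the function $f+M(G-\min G)$ exceeds $t$ on the whole boundary of every piece. By the periodicity of (3), it is smaller than $t$ at an interior point of every piece.

These strict inequalities survive when $MG$ is replaced by a uniformly close rational multiple of a criterion. Clearing the denominator by repeating sensors gives a criterion with $k$ basins, a contradiction.

Thus (3) is constant, and the $k$th Fourier coefficient of $g$ vanishes for every $k>K$. Since $g$ is even, it is a polynomial of degree at most $K$ in $\cos\theta$. So $\psi$ is a polynomial of degree at most $K$ on $((R-b)^2,(R+b)^2)$. As $b$ varies, these open intervals cover the connected set $(0,\infty)$, and the polynomials must all agree. ■

The next fact is essentially known. We include a proof, which follows the argument of Martínez [6].

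*Lemma 2.2:* No weighted SR-LS criterion has three basins.

*Proof:* Move the weighted centroid of the sensors to the origin, rotate, and rescale $F$. Up to a constant,

$$F(\mathbf x)=\tfrac14\|\mathbf x\|^4+\tfrac12\mathbf x^T\boldsymbol\Lambda\mathbf x-\boldsymbol\beta^T\mathbf x,$$

where $\boldsymbol\Lambda$ is diagonal with entries $\lambda_1\le\dots\le\lambda_n$. Let $\mathbf x$ be a local minimizer, $\alpha=\|\mathbf x\|^2$, and $\mathbf M=\boldsymbol\Lambda+\alpha\mathbf I$. Then $\mathbf M\mathbf x=\boldsymbol\beta$, $\mathbf M+2\mathbf x\mathbf x^T\succeq\mathbf 0$, and

$$F(\mathbf y)-F(\mathbf x)=\tfrac14(\|\mathbf y\|^2-\alpha)^2+\tfrac12(\mathbf y-\mathbf x)^T\mathbf M(\mathbf y-\mathbf x). \tag{4}$$

i) If $\alpha+\lambda_1\ge0$, then $\mathbf x$ is a global minimizer. By (4), the global minimizers form a point, a pair of points, or a connected sphere. If $\beta_1\ne0$, then $\mathbf M\succ\mathbf 0$ and they form a single point.

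ii) If $\alpha+\lambda_1<0$, the Hessian condition gives $x_1\neq0$, so $\beta_1\ne0$. Also $\alpha+\lambda_2>0$, since otherwise a small rotation in the $(x_1,x_2)$-plane would decrease $F$ by (4). Hence $\alpha$ is a zero in $(-\lambda_2,-\lambda_1)$ of the strictly convex function

$$\chi(\alpha)=\sum_j\frac{\beta_j^2}{(\lambda_j+\alpha)^2}-\alpha .$$

Moreover, $0\le\det(\mathbf M+2\mathbf x\mathbf x^T)=-\chi'(\alpha)\det\mathbf M$, so $\chi'(\alpha)\ge0$. At most one zero has this property, and it determines $\mathbf x$.

The local minimizers therefore form at most two connected sets, on each of which $F$ is constant. Every component of a sublevel set, which is compact and semialgebraic, contains one of them. ■

*Theorem 2.1 (Uniqueness of SR-LS):* Let $\mathcal L$ be a family of range losses. Then $B_n(\mathcal L)$ is finite if and only if the losses are polynomials in $d^2$ of bounded degree. If $K$ is the largest degree, then

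$$K\le B_n(\mathcal L)\le(K+1)(2K+1)^{n-1}.$$

Always $B_n(\mathcal L)\ge2$, with equality if and only if every loss has the form (2).

*Proof:* Fix $\ell\in\mathcal L$. For $n=2$, the criterion of one sensor at the origin vanishes exactly on $\Gamma_\rho$. For $n\ge3$, the criterion of the sensors $\pm(\rho/2)\mathbf e_j$, $j=3,\dots,n$, vanishes exactly on $\Gamma_{\sqrt3\rho/2}$. So a valley exists, and Lemma 2.1 gives the necessity and the lower bound.

A subset of $\mathbb R^n$ defined by one nonstrict polynomial inequality of degree $D$ has at most $\frac12(D+2)(D+1)^{n-1}$ components [8, Theorem 3]. Taking $D=2K$ gives the upper bound.

Finally, a polynomial that is nonnegative on $(0,\infty)$ and vanishes there only at $\rho^2$ has degree at least two. If its degree is two, it equals $w(s-\rho^2)^2$, and Lemma 2.2 applies. ■

Repeated sensors are only a convenience here. In the arrays just constructed, the strict inequalities survive small displacements of the sensors, and each piece of the tube still contains a local minimizer.

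*Corollary 2.1:* Let $\varepsilon$ have a positive continuous density $\phi$ that attains its maximum at $0$ and nowhere else. Suppose the measurements are independent, with either $r=d+\varepsilon$ or $r=de^{\varepsilon}$. Then the number of basins of the negative log-likelihood is unbounded over arrays and positive measurements.

*Proof:* In the additive case the loss is $\log\phi(0)-\log\phi(r-d)$. If it were a polynomial in $d^2$ for two values $r\neq r'$, then $\log\phi$ would agree on a half-line with a polynomial symmetric about both $r$ and $r'$. Such a polynomial is constant, contradicting the integrability of $\phi$.

In the multiplicative case the loss is $\log\phi(0)-\log\phi(\log(r/d))$. If it were a polynomial, letting $d\to0$ would show that $\phi$ has a positive limit at $+\infty$, which is again impossible. ■

*Example 1:* Consider R-LS in the plane, with all measurements equal to $1$. Put $M$ sensors at the origin and $k\ge2$ sensors equally spaced on $\Gamma_b$. The $k$th Fourier coefficient of $g$ in (3) is $-2\binom{1/2}{k}(-b)^k+O(b^{k+2})$. Hence there are $k$ basins when $b$ is small and $M$ is large enough. The data differ by at most $b$ from the exact ranges of any source on $\Gamma_1$, so the measurement errors can be arbitrarily small. ■

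### B. Computational Complexity

Weighted SR-LS with rational data is a GTRS and can be solved efficiently to any accuracy in any dimension [1], [2]. For the converse, call a loss *regular* if it is locally Lipschitz and

$$\ell(d)\ge c\min\{|d-\rho|,1\}^p$$

for some $c>0$ and some positive integer $p$. The Gaussian, Laplace, Cauchy, log-normal, Huber, and truncated quadratic losses are regular.

For a fixed loss $\ell$, used at every sensor, consider the following problem.

$\mathrm{LOC}(\ell)$: given the dimension and a list of rational sensor positions, find a rational $\mathbf x$ with $F(\mathbf x)\le\inf F+1$.

Our reduction confines the source to a sphere and extracts a prescribed cubic form from the loss. The use of a cubic form to encode cliques is due to Nesterov [9]. It rests on the Motzkin–Straus theorem [10]: for a graph with edge set $E$ and clique number $\omega$, the maximum of $\sum_{ij\in E}\pi_i\pi_j$ over probability vectors is $\frac12(1-1/\omega)$.

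In the next lemma we work in $\mathbb R^{n+1}$, with coordinates numbered from $0$, and put $S=\{(0,R\mathbf z):\|\mathbf z\|=1\}$.

*Lemma 2.3:* Let $\ell$ be a regular loss of the range, or of the range difference as in Section III. Suppose there are $R,c>0$ and a rational $h$, all independent of $n$, with the following properties.

a) The criterion $G$ of the two sensors $\pm h\mathbf e_0$ vanishes on $S$, and $G(\mathbf x)\ge c\min\{\operatorname{dist}(\mathbf x,S),1\}^p$.

b) On $S$, a sensor at $\mathbf a$ contributes $\psi(\|\mathbf x-\mathbf a\|^2)$, where $\psi$ is not a polynomial of degree at most two on $(R^2,\infty)$.

Then $\mathrm{LOC}(\ell)$ is NP-hard. Moreover, for all large $q$, some criterion in dimension $1+q(q+1)/2$ has $2^q$ basins.

*Proof:* Implied constants below do not depend on $n$ or on the graph.

*Smoothing the loss.* A continuous function whose third differences all vanish is a polynomial of degree at most two. So there are rationals $s_0,\delta>0$ with $\Delta_\delta^3\psi(R^2+s_0)\ne0$. For small $|t|$, put

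$$\Psi(t)=\int_{[0,1]^3}\psi\big(R^2+s_0+\delta(u_1+u_2+u_3)+t\big)\,d\mathbf u .$$

Then $\Psi'''(t)=\delta^{-3}\Delta_\delta^3\psi(R^2+s_0+t)$ is Lipschitz and nonzero at $0$. Let $\epsilon=-\operatorname{sign}\Psi'''(0)$.

*The cubic form.* Given a graph with $q$ vertices and $E\neq\emptyset$, let $n=q+|E|$. Index the coordinates of $\mathbf z$ by vertices and edges, and put

$$C(\mathbf z)=\sum_{ij\in E}z_iz_jz_{ij}.$$

Apply Cauchy–Schwarz to the edge variables and the Motzkin–Straus theorem to the squared vertex variables. The maximum of $C$ on the unit sphere is then

$$C_\omega=\max_{0\le a\le1}a\sqrt{1-a}\,\sqrt{\tfrac12(1-1/\omega)}=\sqrt{\tfrac2{27}(1-1/\omega)}.$$

The numbers $C_1,\dots,C_n$ are at least $1/(8n^2)$ apart.

Form a list $\mathcal V$ as follows. For each edge, include the four vectors $\epsilon_1\mathbf e_i+\epsilon_2\mathbf e_j+\epsilon_3\mathbf e_{ij}$ whose signs have product $\epsilon$. Then add pairs $\pm\mathbf e_k$ until every diagonal entry of $\sum\mathbf v\mathbf v^T$ equals $4n$. We obtain $|\mathcal V|\le4n^2$ and

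$$\sum\mathbf v=\mathbf 0,\qquad\sum\mathbf v\mathbf v^T=4n\mathbf I,\qquad\sum(\mathbf v^T\mathbf z)^3=24\epsilon\,C(\mathbf z). \tag{5}$$

*The array.* We may assume that $n$ is large. Put $\eta=n^{-5}$, $N=\eta^{-4}$, and $M=n^2N^p$. For each $\mathbf v\in\mathcal V$ and $\mathbf j\in\{1,\dots,N\}^3$, place a sensor at $\mathbf a=(a_0,-\eta\mathbf v/2)$, where $a_0$ is a positive multiple of $1/N$ chosen so that

$$\|\mathbf a\|^2=s_0+\delta(j_1+j_2+j_3)/N+O(1/N).$$

Let $N^3f$ be the criterion of these sensors. On a neighborhood of $S$ of fixed width, $f$ is $O(n^2)$ and has Lipschitz constant $O(n^2)$.

On $S$ we have $\|\mathbf x-\mathbf a\|^2=R^2+\|\mathbf a\|^2+\eta R\,\mathbf v^T\mathbf z$, and the average over $\mathbf j$ is a Riemann sum for $\Psi$. Taylor's formula and (5) give

$$\begin{aligned}f(0,R\mathbf z)&=\sum_{\mathbf v}\Psi(\eta R\,\mathbf v^T\mathbf z)+O(n^2/N)\\&=f_0-4R^3|\Psi'''(0)|\,\eta^3C(\mathbf z)+O(n^2\eta^4),\end{aligned} \tag{6}$$

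with $f_0$ independent of $\mathbf z$. Add $MN^3$ copies of the pair $\pm h\mathbf e_0$. The full criterion is $F=N^3(f+MG)$, and the array is constructed in polynomial time.

*Recovering the clique number.* Let $t^*$ be $1$ plus the largest value of $F(0,R\mathbf z)$ over the unit maximizers of $C$. Suppose $F(\mathbf x)\le t^*$, as is true of every solution of $\mathrm{LOC}(\ell)$.

Then $MG(\mathbf x)=O(n^2)$, so $\operatorname{dist}(\mathbf x,S)=O(1/N)$ by a). At the nearest point $(0,R\mathbf z)$ of $S$, we therefore have $f\le t^*/N^3+O(n^2/N)$. By (6),

$$C(\mathbf z)\ge C_\omega-O(n^2\eta)=C_\omega-O(n^{-3}). \tag{7}$$

The vector $\mathbf z$ is obtained by normalizing the last $n$ coordinates of $\mathbf x$. For large $n$, (7) determines $\omega$, which proves NP-hardness.

*Counting basins.* Take the complete graph. If a vertex coordinate $z_i$ vanishes, then $C(\mathbf z)\le C_{q-1}$. By (7), the set $\{F\le t^*\}$ avoids these $q$ coordinate hyperplanes. It meets all $2^q$ regions between them, because $C$ is unchanged when $z_i$ and all $z_{ij}$ change sign together. ■

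*Theorem 2.2 (Complexity):* Let $\ell$ be a regular range loss that is not of the form (2). Then $\mathrm{LOC}(\ell)$ is NP-hard, and $B_{1+q(q+1)/2}(\{\ell\})\ge2^q$ for all large $q$.

*Proof:* Choose a rational $h\in(0,\rho)$ and put $R=\sqrt{\rho^2-h^2}$. For $h$ close enough to $\rho$, property b) holds.

The ranges $d_\pm$ to $\pm h\mathbf e_0$ satisfy $d_\pm^2=\|\mathbf x\|^2\mp2hx_0+h^2$. So $x_0$ and $(\|\mathbf x\|^2-x_0^2)^{1/2}$ are smooth functions of $(d_+,d_-)$ near $(\rho,\rho)$, where they equal $0$ and $R$. These functions do not depend on $n$. Hence

$$\max_\pm|d_\pm-\rho|\ge c'\min\{\operatorname{dist}(\mathbf x,S),1\},$$

and regularity gives a). ■

The hardness statement concerns variable dimension. The obstruction in two and three dimensions is Theorem 2.1.

### C. Weighted SR-LS as an Exact Likelihood

Corollary 2.1 excludes the usual additive and multiplicative models, but other noise laws do have a likelihood of the form (2). Call a weight function $w:(0,\infty)\to(0,\infty)$ *exact* if there is a Borel measure $\mu$ on $(0,\infty)$ such that

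$$\exp\{-w(r)(d^2-r^2)^2\}\,\mu(dr) \tag{8}$$

is a probability law for every true range $d>0$. For independent measurements drawn from (8), the negative log-likelihood is the SR-LS criterion with weights $w(r_i)$, up to a term that does not involve the source. The difficulty is that (8) allows no normalizing factor depending on $d$.

We treat the weights lying between the constant weights of [1] and the $r^{-4}$ weights of [5].

*Theorem 2.3 (Exact Weights):* Let $w$ be continuous and nonincreasing, with $r^4w(r)$ nondecreasing. Then $w$ is exact if and only if

$$\lim_{r\to0}w(r)=\infty\quad\text{and}\quad\int_1^\infty r\sqrt{w(r)}\,e^{-r^4w(r)}\,dr<\infty. \tag{9}$$

In particular, for $\kappa>0$ and $0\le\gamma\le4$, the weight $\kappa r^{-\gamma}$ is exact if and only if $0<\gamma<4$.

The integral in (9) is a form of the Kolmogorov–Petrovskii test for Brownian motion. The sufficiency proof uses the mixture martingales of Robbins and Siegmund [11] and Wald's likelihood ratio identity [12].

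*Proof:* Use the variables $s=d^2$ and $u=r^2$, and put

$$T(u)=2w(\sqrt u),\qquad H(u)=\tfrac12u^2T(u),\qquad g(u)=\sqrt{T(u)}\,e^{-H(u)}.$$

Then $H$ is nondecreasing, and $T$ and $g$ are nonincreasing. Condition (9) says that $T(0+)=\infty$ and $\int_1^\infty g<\infty$. Exactness means

$$\int e^{-T(u)(s-u)^2/2}\mu(du)=\int e^{suT(u)-s^2T(u)/2}\,\nu(du)=1\quad\text{for all }s>0, \tag{10}$$

where $\nu=e^{-H}\mu$.

*Necessity.* Letting $s\to0$ in (10), Fatou's lemma shows that $\nu$ has mass at most one.

Suppose $T\le T_0$. Dominated convergence, using (10) at $s=1$, then shows that the mass is exactly one. Since $e^y\ge1+y$, (10) gives $\int uT\,d\nu\le sT_0/2$ for every $s>0$. This is impossible because $uT>0$. Hence $T(0+)=\infty$.

Next, integrate (10) over $s\in(0,L)$:

$$L\le\int_{u\le2L}\sqrt{2\pi/T}\,d\mu+L\int_{u>2L}e^{-T(u-L)^2/2}\,d\mu, \tag{11}$$

where $T$ is evaluated at $u$. We split the last integral into two parts.

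- Where $TuL\le2$, the integrand is at most $e^{2-H}$.
- Where $TuL>2$, it is at most $e^{-1/2}e^{-T(u-2L)^2/2}$, since $(u-L)^2-(u-2L)^2\ge uL/2$.

By (10) at $s=2L$, that integral is at most $e^2\nu((2L,\infty))+e^{-1/2}$, which is below $2/3$ for large $L$.

Thus the measure $\tilde\mu=T^{-1/2}\mu$ satisfies $\tilde\mu((0,u])\ge cu$ for all $u\ge u_0$, with $c>0$. For $0<y<g(u_0)$, the set $\{g>y\}$ is an interval $(0,u_y)$ with $u_y>u_0$. Consequently,

$$1\ge\int d\nu=\int g\,d\tilde\mu\ge c\int_0^{g(u_0)}u_y\,dy\ge c\int_{u_0}^\infty g(u)\,du .$$

*Sufficiency.* Under $\mathbb P_s$, let $X_t$ be a Brownian motion with drift $s$, started at $0$, and let $U_t=X_t/t$. Set $1/T(u)=0$ for $u\le0$, which makes $1/T$ continuous on $\mathbb R$. Define

$$\tau=\inf\{t>0:\ t/T(U_t)\ge1\}.$$

For $s>0$ we have $U_t\to s$, so $\tau<\infty$ almost surely.

We claim that $\tau>0$ almost surely. Since $g=\sqrt{2H}e^{-H}/u$ is integrable at infinity, $H\to\infty$. Take $L$ with $H(2L)\ge2$, and consider the nonnegative $\mathbb P_0$-martingale

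$$Z_t=\int_L^\infty e^{sX_t-s^2t/2}g(s)\,ds .$$

Suppose that at some time $U_t=u\ge2L$ and $t=T(u)$. Then $t^{-1/2}\le u/2$, so

$$Z_t\ge e^{H(u)}\int_{u-t^{-1/2}}^{u}e^{-t(s-u)^2/2}g(s)\,ds\ge e^{H(u)-1/2}\,t^{-1/2}g(u)=e^{-1/2}.$$

By the maximal inequality for nonnegative martingales, this event has probability at most $e^{1/2}\int_L^\infty g$, which tends to $0$ as $L\to\infty$.

Now suppose $\tau=0$. Since $X$ has zeros at arbitrarily small positive times, continuity yields times $t\to0$ with $t=T(U_t)$. Along these times $U_t\to\infty$, so the event above occurs for every $L$. Hence $\mathbb P_0(\tau=0)=0$. The claim follows because $\mathbb P_s$ and $\mathbb P_0$ are equivalent on bounded time intervals.

By continuity, $\tau=T(U_\tau)$ and $U_\tau>0$. Wald's identity states that, for events observed up to time $\tau$ and contained in $\{\tau<\infty\}$, the density of $\mathbb P_s$ with respect to $\mathbb P_0$ is $e^{sX_\tau-s^2\tau/2}$. Therefore (10) holds with $\nu(du)=\mathbb P_0(\tau<\infty,\ U_\tau\in du)$. ■

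*Example 2:* For the customary weights $w(r)=1/(8\sigma^2r^2)$, the law (8) has the density

$$\frac1{\sigma\sqrt{2\pi}}\exp\left\{-\frac{(r^2-d^2)^2}{8\sigma^2r^2}\right\},\qquad r>0. \tag{12}$$

To check the normalization, substitute $z=(r^2-d^2)/(2r)$. Then $dr=(1+z/\sqrt{z^2+d^2})\,dz$, and the odd part integrates to zero. The same computation shows that $z^2/\sigma^2$ is exactly $\chi^2_1$. The distribution and this property are classical, since $1/r^2$ is inverse Gaussian [13], [14].

No other law works for these weights. Indeed, $uT(u)$ is constant, so (10) prescribes the Laplace transform of $T$ under $\nu$, and $T$ is one-to-one.

The density (12) has its mode at $d$. As $\sigma/d\to0$, the density of $(r-d)/\sigma$ converges pointwise, and hence in $L^1$, to the standard normal density. Under (12), the ML position estimate is found by one GTRS at every noise level. Moreover, if $c_\alpha$ is the $(1-\alpha)$-quantile of $\chi^2_m$, then

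$$\Big\{\mathbf x:\ \sum_{i=1}^m\frac{(\|\mathbf x-\mathbf a_i\|^2-r_i^2)^2}{4\sigma^2r_i^2}\le c_\alpha\Big\}$$

contains the source with probability exactly $1-\alpha$. By Lemma 2.2, this region has at most two components. ■

## III. Criteria for Range-Difference Measurements

Now place a reference sensor at the origin and consider

$$F(\mathbf x)=\sum_{i=1}^m\ell(\|\mathbf x-\mathbf a_i\|-\|\mathbf x\|), \tag{13}$$

where $\ell:\mathbb R\to[0,\infty)$ is continuous and vanishes at exactly one point $\rho$. For negative results it is enough to let all sensors report the same positive difference, so we assume $\rho>0$.

*Theorem 3.1 (No Exceptional Loss):*

i) For $n\ge3$, the criteria (13) have arbitrarily many basins.

ii) The same holds for $n=2$ if $\ell$ is $C^2$ near $\rho$ and $\ell''(\rho)>0$.

iii) If $\ell$ is regular, then $\mathrm{LOC}(\ell)$ for (13) is NP-hard.

*Proof:* Where $\|\mathbf x\|=R$, a sensor contributes $\psi_R(\|\mathbf x-\mathbf a\|^2)$, with $\psi_R(s)=\ell(\sqrt s-R)$.

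There is at most one $R>0$ for which $\psi_R$ is a polynomial on $(R^2,\infty)$. Otherwise $\ell$ would agree on $(0,\infty)$ with a polynomial symmetric about two points $-R$ and $-R'$, and would be constant there. By Lemma 2.1, parts i) and ii) follow once we exhibit valleys of two different radii.

i) For $h>\rho$, the criterion of the sensors $\pm h\mathbf e_j$, $j=3,\dots,n$, vanishes exactly on $\Gamma_R$, where

$$R=(h^2-\rho^2)/(2\rho). \tag{14}$$

Every positive radius occurs.

ii) Average the sensor term over $\mathbf a\in\Gamma_b$, with $b=\rho+\eta$ and $\eta>0$ small. The average is a locally uniform limit of multiples of criteria. It equals $\Phi(\|\mathbf x\|)$, where

$$\Phi(R)=\frac1{2\pi}\int_0^{2\pi}\ell(D)\,d\theta,\qquad D=\sqrt{R^2+b^2-2Rb\cos\theta}-R.$$

For $0\le R\le\eta$,

$$D-\rho=\eta-R(1+\cos\theta)+O(\eta^2),\quad\partial_RD=-(1+\cos\theta)+O(\eta),\quad\partial_R^2D=O(1).$$

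Hence, uniformly for $t\in[0,1]$ as $\eta\to0$,

$$\Phi''(\eta t)\to\tfrac32\ell''(\rho),\qquad\eta^{-2}\Phi(\eta t)\to\tfrac12\ell''(\rho)\big(1-2t+\tfrac32t^2\big).$$

For small $\eta$, the function $\Phi$ is strictly convex on $[\eta/3,\eta]$ and has an interior minimizer. This gives valleys of arbitrarily small radii.

iii) Choose a rational $h>\rho$ such that, for the radius (14), $\psi_R$ is not a polynomial on $(R^2,\infty)$. This is property b) of Lemma 2.3. The range differences $D_\pm$ for the sensors $\pm h\mathbf e_0$ satisfy

$$D_\pm^2+2D_\pm\|\mathbf x\|=h^2\mp2hx_0 .$$

This linear system determines $\|\mathbf x\|$ and $x_0$ as smooth functions of $(D_+,D_-)$ near $(\rho,\rho)$. Property a) follows as in Theorem 2.2. ■

The squared range-difference criterion solved in [1] has the terms $(\|\mathbf x-\mathbf a_i\|^2-(\|\mathbf x\|+d_i)^2)^2$, where $d_i$ is the measured difference. These terms depend on the two ranges separately. Theorem 3.1 shows that, under its assumptions, no loss of the difference alone could have served the same purpose.

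## IV. Conclusion

Among continuous range losses with a single positive zero, weighted SR-LS is the only one that never produces more than two basins. Among regular losses, it is also the only one that can be minimized in polynomial time in variable dimension, unless P = NP. With the weights already used in practice, it is exact ML for a unique law of positive measurements, and that law is asymptotically Gaussian.

Our results do not cover losses that vanish on an interval, or criteria that couple different measurements, as arise with correlated noise. We also leave open whether the law in Theorem 2.3 is unique for every exact weight.
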